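# A short proof of the subdifferential formulas for the minimal time function associated with a collection of sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one short proof of the four formulas of Nguyen and Qin for the proximal and Fréchet subdifferentials of the minimal time function associated with a collection of sets. The setting is a normed space, a closed target and finitely many bounded control sets, which are also assumed convex when the reference point lies outside the target. The formulas follow from an identity between localized support functions of the epigraph and of a sublevel set. No semicontinuity or calmness estimate is needed.

**Mathematics Subject Classification.** 49J52, 49J53.

**Keywords and phrases:** Minimal time function, subdifferentials, normal cones, epigraph.

## 1. Introduction

Consider a nonempty closed target $\Omega$ in a real normed space $X$, and a collection $\mathcal U=\{U_1,\dots,U_m\}$ of nonempty bounded subsets of $X$. Nguyen and Qin [10] introduced the function
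$$
T(x)=T_{\mathcal U,\Omega}(x):=\inf\{t_1+\dots+t_m:\ t_i\ge0,\ (x+t_1U_1+\dots+t_mU_m)\cap\Omega\neq\emptyset\}. \tag{1.1}
$$
For $m=1$ it is the classical minimal time function with constant dynamics. The central result of [10], proved there for $m=2$, consists of Theorems 4.1, 4.3, 4.4 and 4.6. These express the proximal and Fréchet subdifferentials of $T$ through normals to its sublevel sets and the support functions of the $U_i$. They hold at points of $\Omega$ and, when the $U_i$ are convex, at all other points where $T$ is finite. Our purpose is to prove these four theorems by one elementary argument.

Such formulas have a long history. Wolenski and Zhuang [12] obtained the proximal ones for differential inclusions in $\mathbb R^n$. For constant convex dynamics, Colombo and Wolenski [1, 2] treated Hilbert spaces, with the origin interior to the dynamics. Extensions to Banach and normed spaces are due to He and Ng [4], Jiang and He [6], and Mordukhovich and Nam [7]; see also Ivanov and Thibault [5] for a more general minimal time problem. Outside the target, [6] assumes that $T$ is calm. Sun and He [11] removed this assumption, and Nam and Cuong [8], following [7, 11], removed it for $\varepsilon$-subgradients.

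The delicate part of the proofs in [8, 10] concerns points $y$ near the reference point $x$ with $T(y)<T(x)$. Such a point is moved backwards for a time close to $T(x)-T(y)$, and one has to show that this time is $O(\|y-x\|)$. In Theorem 5.2 of [8], this is done by a separate intermediate value argument. In [10], each subdifferential requires a semicontinuity lemma (Lemmas 4.2 and 4.5) and then an absorption estimate.

We move points $(y,t)$ of the epigraph instead, and use the height $t$ in place of the value $T(y)$. The travel time is then at most $|t-T(x)|$, which is already part of the distance from $(y,t)$ to $(x,T(x))$. The delicate step disappears. What remains is an exact identity (Lemma 4.1), which covers both subdifferentials, inside and outside the target.

The forward and backward moves themselves are standard; see Propositions 3.1 and 3.2 in [7] and the proofs in [8, 10]. Relations between normals to the epigraph and to sublevel sets appear in Section 3.1 of [3] and in Theorem 3.5 of [9], where they are deduced from subdifferential formulas. For horizontal normals, where the sufficiency proof needs no backward move, direct arguments in the epigraph are given in Theorem 3.2 of [9] and Theorem 4.3 of [8]. Our contribution is the identity and the resulting proof. No result of the cited papers is used in it.

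Section 2 contains the definitions and restates them in terms of localized support functions. Section 3 records the elementary properties of $T$ that we need. The formulas are proved in Section 4.

## 2. Preliminaries

We write $X^*$ for the dual of $X$, and $\rho_A(\zeta):=\sup_{u\in A}\langle\zeta,u\rangle$ for the support function of $A\subset X$.

Let $K$ be a subset of a normed space $Z$, let $p\in K$ and let $\xi\in Z^*$. We call $\xi$ a *proximal normal*, written $\xi\in N^P_K(p)$, if for some $\sigma\ge0$
$$
\langle\xi,q-p\rangle\le\sigma\|q-p\|^2\qquad\text{for all }q\in K.
$$
We call $\xi$ a *Fréchet normal*, written $\xi\in\widehat N_K(p)$, if for each $\varepsilon>0$ the inequality $\langle\xi,q-p\rangle\le\varepsilon\|q-p\|$ holds for all $q\in K$ sufficiently near $p$. Neither cone changes when the norm is replaced by an equivalent one.

Both cones can be read from the localized support function
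$$
\mu(\delta):=\sup\{\langle\xi,q-p\rangle:\ q\in K,\ \|q-p\|<\delta\}\ge0,\qquad\delta>0.
$$
Namely, as $\delta\to0^+$,
$$
\xi\in\widehat N_K(p)\iff\mu(\delta)=o(\delta),\qquad\qquad \xi\in N^P_K(p)\iff\mu(\delta)=O(\delta^2). \tag{2.1}
$$
The forward implications are immediate. For the converses, use $\langle\xi,q-p\rangle\le\mu(2\|q-p\|)$ when $q\ne p$ is near $p$. In the proximal case, the remaining points, with $\|q-p\|\ge\delta_0>0$, satisfy $\langle\xi,q-p\rangle\le\delta_0^{-1}\|\xi\|\,\|q-p\|^2$.

Let $f:X\to(-\infty,\infty]$ be finite at $x$, and let $\operatorname{epi}(f):=\{(y,t)\in X\times\mathbb R:f(y)\le t\}$. As in [10], the proximal and Fréchet subdifferentials are defined by
$$
\begin{aligned}
\partial^Pf(x)&:=\{\zeta\in X^*:(\zeta,-1)\in N^P_{\operatorname{epi}(f)}(x,f(x))\},\\
\widehat\partial f(x)&:=\{\zeta\in X^*:(\zeta,-1)\in\widehat N_{\operatorname{epi}(f)}(x,f(x))\}.
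\end{aligned}
$$
Our proof does not need their standard description by inequalities for $f$. For completeness, that description is verified in Remark 4.4.

## 3. Basic properties of the minimal time function

From now on, $\Omega$ is nonempty and closed, and $U_1,\dots,U_m$ are nonempty and bounded. Fix $M>0$ with $\|u\|\le M$ for all $u\in U_1\cup\dots\cup U_m$, and put
$$
\mathcal R(r):=\{y\in X:T(y)\le r\},\qquad H(\zeta):=\max_{1\le i\le m}\rho_{U_i}(-\zeta),
$$
$$
F:=\Big\{\sum_{i=1}^m\lambda_iu_i:\ u_i\in U_i,\ \lambda_i\ge0,\ \sum_{i=1}^m\lambda_i=1\Big\}.
$$
The set $F$ contains each $U_i$ and lies in the convex hull of their union. Hence
$$
\|v\|\le M\quad\text{for }v\in F,\qquad\quad\sup_{v\in F}\langle-\zeta,v\rangle=H(\zeta). \tag{3.1}
$$
For $\tau\geq 0$, the sums $\sum t_iu_i$ with $u_i\in U_i$, $t_i\ge0$ and $\sum t_i=\tau$ form exactly the set $\tau F$. So (1.1) reads
$$
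T(y)=\inf\{\tau\ge0:(y+\tau F)\cap\Omega\ne\emptyset\}. \tag{3.2}
$$
In particular, $\mathrm d(y,\Omega)\le MT(y)$. Since $\Omega$ is closed and $T$ vanishes on it, $\mathcal R(0)=\Omega$.

**Proposition 3.1.** *Let $y\in X$, $v\in F$ and $s\ge0$.*

*(i) If $y+\tau v\in\Omega$ and $s\le\tau$, then $T(y+sv)\le\tau-s$.*

*(ii) If $y\in\Omega$, or if all the $U_i$ are convex, then $T(y-sv)\le T(y)+s$.*

*Proof.* Assertion (i), and assertion (ii) for $y\in\Omega$, follow directly from (3.2). If the $U_i$ are convex, then $s_iU_i+t_iU_i=(s_i+t_i)U_i$ for $s_i,t_i\ge0$, so $sF+\tau F\subset(s+\tau)F$. Thus $y-sv+(s+\tau)F$ meets $\Omega$ whenever $y+\tau F$ does, which gives (ii). □

## 4. Subgradients of the minimal time function

Fix $\zeta\in X^*$ and a point $x$ with $r:=T(x)<\infty$. **In the two lemmas below, the $U_i$ are assumed convex if $r>0$.**

Give $X\times\mathbb R$ the norm $\|(y,t)\|:=\|y\|+M|t|$. The localized support functions of $\operatorname{epi}(T)$ at $(x,r)$ for $(\zeta,-1)$, and of $\mathcal R(r)$ at $x$ for $\zeta$, are
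$$
\begin{aligned}
a(\delta)&:=\sup\{\langle\zeta,y-x\rangle-(t-r):\ T(y)\le t,\ \|y-x\|+M|t-r|<\delta\},\\
b(\delta)&:=\sup\{\langle\zeta,z-x\rangle:\ T(z)\le r,\ \|z-x\|<\delta\}.
\end{aligned}
$$
We compare them under the condition
$$
H(\zeta)\le1\quad\text{if }r=0,\qquad\qquad H(\zeta)=1\quad\text{if }r>0. \tag{4.1}
$$

**Lemma 4.1.** *If (4.1) holds, then $a(\delta)=b(\delta)$ for every $\delta>0$.*

*Proof.* Taking $t=r$ gives $b(\delta)\le a(\delta)$. Conversely, let $T(y)\le t$ and $\|y-x\|+M|t-r|<\delta$. We must show that
$$
b(\delta)\ge\langle\zeta,y-x\rangle-(t-r). \tag{4.2}
$$
We may assume $T(y)<t$, since the general case follows by increasing $t$ slightly and passing to the limit. Note that every $z$ with $\|z-y\|\le M|t-r|$ satisfies $\|z-x\|<\delta$.

*Case (i): $t\ge r$.* Choose $\tau\in[0,t)$ and $v\in F$ with $y+\tau v\in\Omega$. Put $s:=\max\{\tau-r,0\}$, so that $s\le\tau$ and $s\le t-r$. By Proposition 3.1(i), the point $z:=y+sv$ satisfies $T(z)\le\tau-s\le r$. Since $\langle\zeta,v\rangle\ge-H(\zeta)\ge-1$,
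$$
b(\delta)\ge\langle\zeta,z-x\rangle\ge\langle\zeta,y-x\rangle-s\ge\langle\zeta,y-x\rangle-(t-r).
$$

*Case (ii): $t<r$.* Then $r>0$, so the $U_i$ are convex and $H(\zeta)=1$. For any $v\in F$, the point $z:=y-(r-t)v$ satisfies $T(z)\le r$ by Proposition 3.1(ii). Hence
$$
b(\delta)\ge\langle\zeta,z-x\rangle=\langle\zeta,y-x\rangle+(r-t)\langle-\zeta,v\rangle.
$$
Taking the supremum over $v\in F$ and using (3.1) gives (4.2). □

**Lemma 4.2.** *If $a(\delta)=o(\delta)$ as $\delta\to0^+$, then (4.1) holds.*

*Proof.* For $s>0$ and $v\in F$, the point $(x-sv,r+s)$ lies in $\operatorname{epi}(T)$ by Proposition 3.1(ii). Its distance from $(x,r)$ is at most $2Ms$. Taking the supremum over $v$, we get
$$
a(3Ms)\ge s\,(H(\zeta)-1).
$$
Dividing by $s$ and letting $s\to0^+$ gives $H(\zeta)\le1$.

If $r>0$, let $0<s<\min\{r,1\}$, and choose $\tau\in[r,r+s^2)$ and $v\in F$ with $x+\tau v\in\Omega$. The point $(x+sv,r-s+s^2)$ lies in $\operatorname{epi}(T)$ by Proposition 3.1(i), again at distance at most $2Ms$ from $(x,r)$. Therefore
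$$
a(3Ms)\ge s\langle\zeta,v\rangle+s-s^2\ge s\,(1-H(\zeta)-s),
$$
and the same limit gives $H(\zeta)\ge1$. □

The four formulas now follow together.

**Theorem 4.3.** *Let $X$ be a real normed space, let $\Omega\subset X$ be nonempty and closed, and let $U_1,\dots,U_m\subset X$ be nonempty and bounded.*

*(a) If $x\in\Omega$, then*
$$
\begin{aligned}
\partial^PT(x)&=N^P_\Omega(x)\cap\{\zeta\in X^*:\max_i\rho_{U_i}(-\zeta)\le1\},\\
\widehat\partial T(x)&=\widehat N_\Omega(x)\cap\{\zeta\in X^*:\max_i\rho_{U_i}(-\zeta)\le1\}.
\end{aligned}
$$

*(b) If all the $U_i$ are convex and $0<r:=T(x)<\infty$, then*
$$
\begin{aligned}
\partial^PT(x)&=N^P_{\mathcal R(r)}(x)\cap\{\zeta\in X^*:\max_i\rho_{U_i}(-\zeta)=1\},\\
\widehat\partial T(x)&=\widehat N_{\mathcal R(r)}(x)\cap\{\zeta\in X^*:\max_i\rho_{U_i}(-\zeta)=1\}.
\end{aligned}
$$

*Proof.* Put $r=T(x)$ in both cases. By (2.1) and the two lemmas,
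$$
\begin{aligned}
\zeta\in\widehat\partial T(x)&\iff a(\delta)=o(\delta)\\
&\iff\text{(4.1) holds and }b(\delta)=o(\delta)\\
&\iff\text{(4.1) holds and }\zeta\in\widehat N_{\mathcal R(r)}(x).
\end{aligned}
$$
Since $O(\delta^2)$ implies $o(\delta)$, the same chain holds with $O(\delta^2)$, $\partial^P$ and $N^P$ in place of $o(\delta)$, $\widehat\partial$ and $\widehat N$. Finally, $\mathcal R(0)=\Omega$. □

For $m=2$, part (a) gives Theorems 4.1 and 4.4 of [10], and part (b) gives Theorems 4.3 and 4.6. The standing restrictions $U_1\cap U_2\subset\{0\}$ and $U_1\cup U_2\ne\{0\}$ of that paper are not needed. For $m=1$, we recover the classical formulas for bounded convex dynamics without a calmness assumption.

The proof is complete at this point. The next remark shows that nothing is lost by defining subgradients through the epigraph.

**Remark 4.4.** Put $g(y):=r+\langle\zeta,y-x\rangle-T(y)$ and $d:=\|y-x\|$. The analytic definitions of Fréchet and proximal subgradients require $g(y)\le o(d)$ and $g(y)\le O(d^2)$, respectively, as $y\to x$. Since $a(\delta)\le\sup_{\|y-x\|<\delta}g(y)$, each implies the corresponding bound on $a$.

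Conversely, suppose $g(y)>0$, so that $d>0$, and put $t:=r+\langle\zeta,y-x\rangle-\min\{g(y),d\}$. Then $T(y)\le t$ and $|t-r|\le(\|\zeta\|+1)d$. Hence
$$
\min\{g(y),d\}\le a(Cd),\qquad C:=2+M(\|\zeta\|+1).
$$
If $a(\delta)=o(\delta)$, then $a(Cd)<d$ for small $d>0$. Thus $g(y)\le a(Cd)$ for all $y\ne x$ near $x$, which gives both converses. This argument uses no property of $T$ other than its finiteness at $x$.

We end by checking that convexity cannot be omitted from part (b).

**Example 4.5.** Take $X=\mathbb R^2$, $U_1=\{(1,0),(0,1)\}$, $U_2=\Omega=\{(0,0)\}$ and $x=(-1,0)$. Near $x$, we have $T(y_1,y_2)=-y_1$ if $y_2=0$, and $T(y_1,y_2)=\infty$ otherwise. So $\zeta=(-1,-2)$ is both a proximal and a Fréchet subgradient at $x$, although $H(\zeta)=2$.

## 5. Conclusion

For a closed target and finitely many bounded control sets, convex when the reference point is outside the target, the four subdifferential formulas of [10] reduce to two facts. Every subgradient satisfies (4.1), and under (4.1) the epigraph and the sublevel set have the same localized support function. Each fact takes one forward and one backward move along the dynamics. The proximal and Fréchet cases differ only in the rate at which this common function is required to vanish.

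## References

Numbered statements from [3, 7, 8, 9] are cited according to the arXiv versions. The descriptions of [5, 11] rest on published summaries and, for [11], on the accounts in [8, 10]. The comparison of proofs in Section 1 is with [8, 10].

[1] G. Colombo and P.R. Wolenski, Variational analysis for a class of minimal time functions in Hilbert spaces. *J. Convex Anal.* **11** (2004) 335–361.

[2] G. Colombo and P.R. Wolenski, The subgradient formula for the minimal time function in the case of constant dynamics in Hilbert space. *J. Global Optim.* **28** (2004) 269–282.

[3] G. Colombo, K.T. Nguyen and L.V. Nguyen, Non-Lipschitz points and the SBV regularity of the minimum time function. *Calc. Var. Partial Differ. Equ.* **51** (2014) 439–463. arXiv:1211.7039.

[4] Y. He and K.F. Ng, Subdifferentials of a minimum time function in Banach spaces. *J. Math. Anal. Appl.* **321** (2006) 896–910.

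[5] G. Ivanov and L. Thibault, Infimal convolution and optimal time control problem I: Fréchet and proximal subdifferentials. *Set-Valued Var. Anal.* **26** (2018) 581–606.

[6] Y. Jiang and Y. He, Subdifferentials of a minimal time function in normed spaces. *J. Math. Anal. Appl.* **358** (2009) 410–418.

[7] B. Mordukhovich and N.M. Nam, Subgradients of minimal time functions under minimal requirements. *J. Convex Anal.* **18** (2011) 915–947. arXiv:1009.1585.

[8] N.M. Nam and D.V. Cuong, Subgradients of minimal time functions without calmness. *J. Convex Anal.* **26** (2019) 189–200. arXiv:1705.07555.

[9] L.V. Nguyen, Variational analysis and regularity of the minimum time function for differential inclusions. *SIAM J. Control Optim.* **54** (2016) 2235–2258. arXiv:1502.04846.

[10] L.V. Nguyen and X. Qin, The minimal time function associated with a collection of sets. *ESAIM: COCV* **26** (2020) 93.

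[11] S. Sun and Y. He, Exact characterization for subdifferentials of a special optimal value function. *Optim. Lett.* **12** (2018) 519–534.

[12] P.R. Wolenski and Y. Zhuang, Proximal analysis and the minimal time function. *SIAM J. Control Optim.* **36** (1998) 1048–1072.
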